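\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\bell}{^{\mathrm{b}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\pb}{\bar{p}}

\begin{document}

\title{H-PE: Hybrid Policy Evaluation for Optimal\\ $Q$-value Tracking in Adaptive Taxi Dispatch}
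\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We introduce H-PE, \underline{H}ybrid \underline{P}olicy \underline{E}valuation, an algorithm with which each taxi of a fleet tracks the optimal $Q$-values of a Markov decision process whose reward is a hidden Gaussian random walk.
For this problem, Rivi\`ere and Chung state a regret bound that diverges as the weakest estimator gain tends to zero.
We prove a smaller bound that has no such factor and that allows intermittent, adaptive sampling.
At every time, the mean squared error of H-PE is within a chosen tolerance of the least error that any estimator can reach with the same data. The excess tends to zero, and the leading worst-case constant is optimal up to the discount factor $\gamma$.
On a city grid, a timestep costs the same order of work as one temporal difference sweep, except for finitely many Bellman updates over an infinite run.
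The expected loss of the taxi's policy decays like $t^{-1/2}$ up to a logarithm, although the reward never stops drifting, and this exponent is optimal.
A change of algorithm is necessary. Temporal difference sweeps have worst-case error of order $(1-\gamma)^{-3/2}$, up to a logarithm, so the earlier bound, of order $(1-\gamma)^{-1}$, does not hold for them in general.
\end{abstract}

\section{Introduction}
An automated fleet should send its idle taxis to where customers will appear, and this demand changes while it is being learned. Rivi\`ere and Chung~\cite{riviere} model the task as a cell-based Markov Decision Process (MDP) with $n_q$ state-action pairs and discount factor $\gamma$. The reward drifts with variance $\varepsilon$ per step and is sampled with noise variance $\varsigma$. In their algorithm, H-TD\textsuperscript{2}, taxi $i$ estimates the reward from its neighbors' samples and applies one temporal difference (TD) sweep per step. Their main theorem compares the taxi's values $\vQ^i_t$ with the Bellman solution $\vQ\bell_t$ for the current reward:
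\begin{align}
\label{eq:old}
\E\|\vQ^i_t-\vQ\bell_t\|_2\le\frac{2\sqrt{n_q(\varepsilon+\varsigma)}}{(1-\gamma)(1-\sqrt{1-\lambda})},
\end{align}
where $\lambda$ is the smallest eigenvalue of the taxi's total estimator gain. When this quantity exceeds a tolerance, the dispatch center performs a Bellman update.

The bound~\eqref{eq:old} is infinite as soon as one pair goes unobserved, and it does not vanish with the drift. It also leaves out the time that TD sweeps need to carry a change of reward across the map. We show that this lag can dominate the error.

H-PE removes the lag by separating two tasks. At each step, the taxi evaluates its current policy exactly under its newest reward estimate, which takes linear time on a grid. The policy itself is improved slowly, in the background. An old policy is good enough because the random walk spreads out, so that near-ties between policies become rare.

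We make three contributions.
\begin{itemize}[leftmargin=*]
\item We prove that, for any tolerance $\delta_d>0$ and at all times,
\begin{align}
\label{eq:new}
\E\|\vQ^i_t-\vQ\bell_t\|_2\le\frac{\sqrt{(1+\delta_t)\,n_q\,\pb}}{1-\gamma},
\end{align}
where $\delta_t\le\delta_d$, $\delta_t\to0$, and $\pb$ is an explicit Kalman variance. If~\eqref{eq:old} is finite along the run, then $\pb\le\varepsilon+\min\{\varsigma,\sqrt{\varepsilon\varsigma}\}$. For each MDP, initial reward and state-action pair, the error approaches the Bayes-optimal error. The policy has cumulative expected loss $O(\sqrt T\log T)$ over $T$ steps.
\item We design a trigger that enforces $\delta_t\le\delta_d$ with $O(T^{2/3})$ Bellman updates in the first $T$ steps, and with finitely many in total.
\item We prove lower bounds for the leading constant, for the policy loss, and for the exponent $2/3$ among rules that are affine between updates. We also give a counterexample to~\eqref{eq:old} for the TD recursion, together with a corrected bound.
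\end{itemize}

Sec.~\ref{sec:related} discusses earlier work. Secs.~\ref{sec:problem} and~\ref{sec:mdp} set up the tracking problem and the MDP. Sec.~\ref{sec:algorithm} contains the algorithm and the main theorem, and Sec.~\ref{sec:lower} contains the TD baseline and the lower bounds. Supporting estimates are proved in Appendix~\ref{app:proofs}.

\section{Related Work}
\label{sec:related}
The closest work is~\cite{riviere}, preceded by~\cite{rahili}. From~\cite{riviere} we take the reward model, the benchmark $\vQ\bell_t$, the use of Kalman gains, and the idea of switching between a cheap update and an expensive one. Finite-time analyses of distributed TD and $Q$-learning~\cite{doan,lim} treat a fixed environment, where no lag arises.

Changing environments have been studied for value-based learning~\cite{csaji,zhanglan}, contractive iterations~\cite{bernstein,zhang} and stochastic optimization~\cite{cutler}. Recently, Khodadadian~\cite{khodadadian} bounded the tracking error for deterministic sequences of affine contractions, with matching scalar lower bounds over a range of drift budgets. The usual tracking estimate divides the motion of the target by the contraction margin. For TD with learning rate $\alpha$, this gives a lag of order $\sqrt\varepsilon\,\alpha^{-1}(1-\gamma)^{-2}$ per pair. In contrast, we use the randomness of the drift to obtain a lag term that tends to zero, for the nonlinear Bellman equation.

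Dynamic regret bounds in non-stationary reinforcement learning~\cite{cheung,wei} cover adversarial drift and exploration, which we do not. They are sublinear only if the total change of the environment is sublinear, and this fails for a random walk. Brownian rewards confined to an interval were studied for bandits in~\cite{slivkins}, where regret is measured by its steady-state rate.

Our analysis uses several known ideas. Solving MDPs drawn from the posterior appears in~\cite{dearden}, and the exchangeability of the drawn and the true model is central to~\cite{osband}. Bounding the variance of a Gaussian maximum by the Poincar\'e inequality is classical~\cite{blm}, and was recently used for Thompson sampling~\cite{perneczky}. In online learning, random-walk perturbations are known to make the leader change rarely~\cite{devroye}, and Gaussian smoothing is known to control the curvature of a maximum~\cite{abernethy}. Our Lemma~\ref{lem:loss} is in the spirit of these last two works. Here the random walk is hidden and adaptively sampled, and we need the second moment of the loss.

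Finally, alternating evaluation with improvement is the principle of policy iteration~\cite{puterman}. Algorithms for a single MDP, such as~\cite{madani}, are complementary to this paper, since any exact solver can perform our Bellman updates.

\section{Problem Description}
\label{sec:problem}
\textit{Notation}: Bold symbols are vectors indexed by the $n_q$ state-action pairs $x=(s,a)$. For a random scalar, $\|\xi\|_{L^2}=(\E\xi^2)^{1/2}$. Logarithms are natural, and $\tilde O$ hides logarithmic factors in the problem parameters. We fix one taxi $i$ throughout.

\textit{Problem Statement}:
As in~\cite{riviere}, the hidden reward and its samples obey
\begin{align}
\vR_{t+1}&=\vR_t+\vw_t, & \vw_t&\sim\sN(0,\varepsilon I),\\
r^j_t(x)&=R_t(x)+v^j_t(x), & v^j_t(x)&\sim\sN(0,\varsigma),
\end{align}
with $\varepsilon,\varsigma>0$ and all noises independent. During step $t$, the taxi receives $N_t(x)\ge0$ samples of pair $x$, one from each neighbor $j$ (possibly itself) that observes $x$. The deterministic vector $\vR_0$ and its Bellman solution are known. This is equivalent to the initialization $\vQ^i_0=\vQ\bell_0$ of~\cite{riviere}.

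The history $\sH_t$ consists of the samples received and the taxi's random draws before step $t$, together with any external randomness that is independent of the noises and draws. The taxi must estimate $\vQ\bell_t$ from $\sH_t$ and fresh independent draws.

\begin{assumption}
\label{as:sampling}
(i) The counts $N_t(x)$ are determined by $\sH_t$ and the taxi's draws at step $t$. (ii) In any $n_T$ consecutive steps, each pair is sampled at least $n_s\ge1$ times.
\end{assumption}

The analysis in~\cite{riviere} treats the gains, and hence the counts, as given. This is a special case of (i). A gain vanishes on unobserved pairs, so $\lambda>0$ along the run implies (ii) with $n_T=n_s=1$. We define
\begin{align}
\label{eq:pbar}
\pb=\frac{n_T\varepsilon}{2}+\sqrt{\frac{n_T^2\varepsilon^2}{4}+\frac{n_T\varepsilon\varsigma}{n_s}},
\qquad \kappa=\frac{\pb}{\varepsilon}\ge1 .
\end{align}
It follows from~\eqref{eq:pbar} that
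\begin{align}
\label{eq:pbar_bound}
\pb\le n_T\varepsilon+\min\left\{\varsigma/n_s,\ \sqrt{n_T\varepsilon\varsigma/n_s}\right\}.
\end{align}

\section{Cell-Based Markov Decision Process}
\label{sec:mdp}
At step $t$ the decision problem is the finite MDP $\langle\mathcal S,\mathcal A,P,\vR_t,\gamma\rangle$, with $0<\gamma<1$ and horizon $h=1/(1-\gamma)$.

\begin{itemize}[leftmargin=*]
\item The kernel $P$ is known and arbitrary. A \emph{grid} is the case considered in~\cite{riviere}. Its states are cells of the square lattice, and its five deterministic actions are to stay or to move to an adjacent cell. A move off the map leaves the taxi in place.

\item Let $(F\vQ)(s,a)=\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a')$. For a reward $\vR$, let $\vQ^*(\vR)$ be the solution of $\vQ=\vR+\gamma F\vQ$. The benchmark is $\vQ\bell_t=\vQ^*(\vR_t)$.

\item A policy is a map $\pi:\mathcal S\to\mathcal A$, with values $\vQ^\pi(\vR)$. Let $\vmu^\pi_x$ list the expected discounted numbers of visits to each pair when starting from $x$ and then following $\pi$. The entries of the value vectors are~\cite{puterman}
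\begin{align}
\label{eq:support}
Q^\pi_x(\vR)=\langle\vmu^\pi_x,\vR\rangle,\quad
Q^*_x(\vR)=\max_\pi\,\langle\vmu^\pi_x,\vR\rangle,
\end{align}
where $\vmu^\pi_x\ge0$ and $\|\vmu^\pi_x\|_2\le\|\vmu^\pi_x\|_1=h$. Thus $Q^*_x$ is convex, and it is $h$-Lipschitz for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

\item Let $\sB_j(x)$ be the set of pairs reachable from $x$ in at most $j$ transitions, and let $b_j=\max_x|\sB_j(x)|$. We measure the growth of the map by
\begin{align}
\omega=4\sup_{j\ge0}\sqrt{\gamma^j\log(2b_j)} .
\end{align}
\end{itemize}

The least mean squared error of any estimate of $Q\bell_t(x)$ from the taxi's data, with unlimited computation, is the Bayes error
\begin{align}
e^*_t(x)=\E\Var\left(Q\bell_t(x)\mid\sH_t\right).
\end{align}

\section{Algorithm Description and Analysis: H-PE}
\label{sec:algorithm}
Algorithm~\ref{algo:hpe} stores a reward estimate $\vR^i_t$, its variances $p_t(x)$, a policy $\pi$, and the step $u$ whose reward estimate produced $\pi$. Ties between actions are broken in a fixed order. The output can be passed to the task assignment of~\cite{riviere}, which we do not modify.

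\begin{algorithm}
\caption{H-PE at taxi $i$}
\label{algo:hpe}
\textbf{input}: $\vR_0$, $\vQ\bell_0$, tolerance $\delta_d\in(0,\infty]$\;
$\pi\leftarrow$ greedy policy of $\vQ\bell_0$, and $u\leftarrow0$\;
\For{$t=1,2,\dots$}{
  compute $\vR^i_t$ and $p_t$ by~\eqref{eq:filter} and~\eqref{eq:variance}\;
  advance the background iteration~\eqref{eq:sweep}\;
  \If{it completes the snapshot of a step $u'>u$}{
     $\pi\leftarrow$ its greedy policy, and $u\leftarrow u'$\;}
  \eIf{$\delta_e>\delta_d$, with $\delta_e$ from~\eqref{eq:trigger}}{
     $\pi\leftarrow$ optimal policy for $\vR^i_t$, and $u\leftarrow t$\;
     compute $\vQ^i_t$ by the Bellman update~\eqref{eq:slow}\;
  }{
     compute $\vQ^i_t$ by the fast update~\eqref{eq:fast}\;
  }
  \textbf{output}: $\vQ^i_t$ and $\pi_t=\pi$\;
}
\end{algorithm}

\subsection{Centralized $Q$-value Computation}
A Bellman update solves the MDP for $\vR^i_t$, to renew the policy, and for $k=\lceil1/\delta_d\rceil$ perturbed rewards, to form
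\begin{align}
\label{eq:slow}
\vQ^i_t=\frac1k\sum_{l=1}^k\vQ^*\!\left(\vR^i_t+\Sigma_t^{1/2}\vz^l_t\right).
\end{align}
Here $\Sigma_t=\operatorname{diag}(p_t)$, and the $\vz^l_t$ are fresh standard normal draws. The update uses only the taxi's own data, so it can run either on board or at the dispatch center.

To analyze $\vQ^*$ we use the Gaussian Poincar\'e inequality~\cite[Thm.~3.20]{blm}, in its usual extension by smoothing. If $\vz$ is standard normal and $g$ is locally Lipschitz, with $g(\vz)$ and $\nabla g(\vz)$ square integrable, then
\begin{align}
\label{eq:poincare}
\Var g(\vz)\le\E\|\nabla g(\vz)\|_2^2 .
\end{align}

\begin{lemma}
\label{lem:sens}
The following hold for every pair $x$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\vR$ is Gaussian with covariance at most $\nu I$, then $\Var Q^*_x(\vR)\le h^2\nu$.
\item If $\vR-\vR'$ is centered Gaussian and its entries have variance at most $\nu$, then $\|Q^*_x(\vR)-Q^*_x(\vR')\|_{L^2}\le\omega h\sqrt\nu$.
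\item We have $3<\omega\le4\sqrt{\log(2n_q)}$. On a grid of any size, $\omega\le4\sqrt{\log(42h^2)}$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:proofs}.

\subsection{Distributed Reward Estimation and Policy Evaluation}
Starting from $\vR^i_0=\vR_0$ and $p_0=0$, the taxi runs one scalar Kalman filter per pair. Omitting the argument $x$,
\begin{align}
\label{eq:filter}
R^i_{t+1}&=R^i_t+\frac{p_t}{\varsigma+N_tp_t}\sum_j\left(r^j_t-R^i_t\right),\\
\label{eq:variance}
p_{t+1}&=\varepsilon+\frac{\varsigma p_t}{\varsigma+N_tp_t},
\end{align}
where the sum runs over the $N_t$ samples received.

\begin{lemma}
\label{lem:filter}
Under Assumption~\ref{as:sampling}, for $u\le t$, the law of $\vR_t$ given $\sH_u$ is $\sN(\vR^i_u,\Sigma_u+\varepsilon(t-u)I)$. Moreover, $p_u(x)\le\min\{\pb,\varepsilon u\}$.
\end{lemma}
This is also proved in Appendix~\ref{app:proofs}. The fast update evaluates the stored policy:
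\begin{align}
\label{eq:fast}
\vQ^i_t=\vQ^\pi(\vR^i_t).
\end{align}
With deterministic transitions it takes $O(n_q)$ arithmetic operations. Indeed, each state has one successor under $\pi$, so the states form cycles with trees attached. On a cycle $s_0,\dots,s_{n-1}$, the value of $s_0$ is $(1-\gamma^n)^{-1}\sum_{j<n}\gamma^jR^i_t(s_j,\pi(s_j))$. All other values follow by back substitution. For a general kernel, \eqref{eq:fast} is a linear system whose matrix changes only when $\pi$ does.

The background iteration works on snapshots of the reward estimate, taken at the steps
\begin{align}
u_1=1,\quad u_{j+1}=u_j+D_{u_j},\quad D_t=\lceil h\log(4hn_qt)\rceil .
\end{align}
It starts snapshot $u_j$ from $\tilde\vQ=\vQ\bell_0$. At each of the steps $u_j+1,\dots,u_{j+1}$ it performs one sweep,
\begin{align}
\label{eq:sweep}
\tilde\vQ\leftarrow\vR^i_{u_j}+\gamma F\tilde\vQ ,
\end{align}
and the last of these completes the snapshot. On a grid, a step without a Bellman update therefore costs $O(n_q)$ operations beyond reading the samples.

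The trigger depends on the age $t-u$ of the policy through
\begin{align}
\label{eq:trigger}
\delta_e=\frac{3\omega^2(t-u+\kappa)^{3/2}}{\kappa\sqrt t}.
\end{align}
This form comes from the next lemma, which is the main step of the analysis. It says that a policy chosen from the posterior mean loses little when the posterior is narrow compared with the prior. No gap between actions is assumed, and the posterior mean need not be Gaussian.

\begin{lemma}
\label{lem:loss}
Let $0<\nu\le\sigma^2$ and $\vR\sim\sN(\vR_0,\sigma^2I)$. Suppose that, given a $\sigma$-field $\sG$, the law of $\vR$ is $\sN(\vm,\Sigma)$, where $\vm$ and $\Sigma$ may be random and $\Sigma\preceq\nu I$. Let $\pi$ be a $\sG$-measurable policy such that $\rho=Q^*_x(\vm)-Q^\pi_x(\vm)$ satisfies $\|\rho\|_{L^2}\le h\nu/(2\sigma)$. Then the loss $\ell=Q^*_x(\vR)-Q^\pi_x(\vR)\ge0$ satisfies
\begin{align}
\label{eq:loss}
\E\ell\le\frac{2\omega h\nu}{\sigma},\qquad
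\E\ell^2\le\frac{3\omega^2h^2\nu^{3/2}}{\sigma}.
\end{align}
\end{lemma}

\begin{IEEEproof}
We bound the mean by comparison with a slightly wider prior, and then bound the second moment by the mean. Put $U=\omega h\sqrt\nu$ and $\theta=\sqrt\nu/\sigma\le1$. Since $\omega>3$, we have $\|\rho\|_{L^2}\le U\theta/6$. Let $\vz$ be standard normal and independent of $(\sG,\vR)$.

\emph{Step 1}:
Define
\begin{align*}
\psi(y)=\E[Q^*_x(\vm+y\Sigma^{1/2}\vz)\mid\sG],\quad J=\psi(1)-\psi(0).
\end{align*}
Because $Q^\pi_x$ is linear, $\E[\ell\mid\sG]=J+\rho$. Jensen's inequality and Lemma~\ref{lem:sens}(b), applied conditionally, give $0\le J\le U$. The function $\psi$ is convex, so for every $\eta>0$,
\begin{align*}
J\le\frac{\psi(\sqrt{1+\eta})-\psi(1)}{\sqrt{1+\eta}-1}.
\end{align*}
Given $\sG$, the vector $\vR+\sqrt{\eta\nu}\,\vz$ is Gaussian with mean $\vm$ and covariance $\Sigma+\eta\nu I\succeq(1+\eta)\Sigma$. Adding independent centered noise cannot lower the mean of a convex function. Hence
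\begin{align*}
\psi(\sqrt{1+\eta})\le\E[Q^*_x(\vR+\sqrt{\eta\nu}\,\vz)\mid\sG],
\end{align*}
while $\psi(1)=\E[Q^*_x(\vR)\mid\sG]$. Unconditionally, $\vR+\sqrt{\eta\nu}\,\vz$ has the law of $\vR_0+\sqrt{\sigma^2+\eta\nu}\,\vz$, and $\vR$ has the law of $\vR_0+\sigma\vz$. Taking expectations and using Lemma~\ref{lem:sens}(b),
\begin{align*}
\E J\le\omega h\,\frac{\sqrt{\sigma^2+\eta\nu}-\sigma}{\sqrt{1+\eta}-1}.
\end{align*}
Letting $\eta\to0$ gives $\E J\le\omega h\nu/\sigma=U\theta$. Therefore $\E\ell\le\frac76U\theta$, which proves the first claim. Also $\E J^2\le U\,\E J\le U^2\theta$, so
\begin{align}
\label{eq:condmean}
\|J+\rho\|_{L^2}\le\tfrac76U\sqrt\theta .
\end{align}

\emph{Step 2}:
Given $\sG$, the loss has the law of
\begin{align*}
g(\vz)=\max_{\pi'}\,\langle\vmu^{\pi'}_x-\vmu^\pi_x,\ \vm+\Sigma^{1/2}\vz\rangle\ge0 .
\end{align*}
The visit vectors are nonnegative, so $\|\vmu^{\pi'}_x-\vmu^\pi_x\|_2^2\le2h^2$. Thus $g$ is $K$-Lipschitz with $K^2=2h^2\nu$. Write $\phi_r=\E[\ell^r\mid\sG]$. Applying~\eqref{eq:poincare} to $g$ and to $g^{3/2}$ gives
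\begin{align*}
\phi_2\le\phi_1^2+K^2,\qquad \phi_3\le\phi_{3/2}^2+\tfrac94K^2\phi_1 .
\end{align*}
By the Cauchy--Schwarz inequality, $\phi_{3/2}^2\le\phi_1\phi_2$ and $\phi_2^2\le\phi_1\phi_3$. Consequently,
\begin{align*}
\phi_2^2\le\phi_1^2\left(\phi_2+\tfrac94K^2\right)\le\phi_1^2\left(\phi_1^2+\tfrac{13}4K^2\right).
\end{align*}
Since $\frac{13}4K^2=\frac{13}2h^2\nu\le U^2$, we obtain $\phi_2\le\phi_1^2+U\phi_1$. Finally $\phi_1=J+\rho$, so Step~1 and~\eqref{eq:condmean} give $\E\ell^2\le(\frac{49}{36}+\frac76)U^2\theta\le3U^2\theta$.
\end{IEEEproof}

We can now state the regret bound.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:sampling} hold, let $\delta_d\in(0,\infty]$, and set
\begin{align}
\label{eq:deltat}
\delta_t=\min\left\{\delta_d,\ \frac{3\omega^2(2D_t+\kappa)^{3/2}}{\kappa\sqrt t}\right\}.
\end{align}
For every finite MDP, initial reward $\vR_0$, step $t\ge1$ and pair $x$, we have $e^*_t(x)\le h^2\pb$, and Algorithm~\ref{algo:hpe} satisfies
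\begin{align}
\label{eq:oracle}
\E\left(Q^i_t(x)-Q\bell_t(x)\right)^2\le e^*_t(x)+\delta_t\,h^2\pb .
\end{align}
In particular,
\begin{align}
\label{eq:main}
\E\|\vQ^i_t-\vQ\bell_t\|_2\le\frac{\sqrt{(1+\delta_t)\,n_q\,\pb}}{1-\gamma}.
\end{align}
Under the true reward, the policy $\pi_t$ has expected loss
\begin{align}
\label{eq:policy}
\E\left[Q\bell_t(x)-Q^{\pi_t}_x(\vR_t)\right]\le2\omega h(2D_t+\kappa)\sqrt{\varepsilon/t}.
\end{align}
\end{theorem}

\begin{IEEEproof}
We first bound the age and the loss of the stored policy, and then treat the two updates in turn. The snapshot steps and the trigger do not depend on the data. So the value of $u$ at each step is deterministic, and $\pi$ is $\sH_u$-measurable. The bound $e^*_t(x)\le h^2\pb$ follows from Lemmas~\ref{lem:filter} and~\ref{lem:sens}(a).

\emph{Step 1}:
We claim that $t-u\le2D_t$ when the trigger is tested. If $t<u_2$, then $t\le D_1\le D_t$. If $u_{j+1}\le t<u_{j+2}$, snapshot $u_j$ is complete. Then $u\ge u_j$, and $t-u<D_{u_j}+D_{u_{j+1}}\le2D_t$. Comparing~\eqref{eq:trigger} with~\eqref{eq:deltat} gives
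\begin{align}
\label{eq:mindelta}
\min\{\delta_d,\delta_e\}\le\delta_t .
\end{align}

\emph{Step 2}:
Take $u$ at the end of step $t$. We apply Lemma~\ref{lem:loss} to $\vR_t$ and $\pi_t$, with
\begin{align*}
\sG=\sH_u,\quad\sigma^2=\varepsilon t,\quad\nu=\varepsilon\min\{t,\ t-u+\kappa\}.
\end{align*}
Lemma~\ref{lem:filter} supplies the conditional law, with $\vm=\vR^i_u$. It remains to check the condition on $\rho$. If $\pi_t$ is the initial policy or comes from a Bellman update, then $\rho=0$.

Otherwise $u\ge1$, and $\pi_t$ is greedy for the result $\tilde\vQ$ of $D_u$ sweeps. A policy that is greedy for $\tilde\vQ$ loses at most $2h\|\tilde\vQ-\vQ^*(\vm)\|_\infty$ at every pair~\cite{singh}. Each sweep contracts this norm by $\gamma$, so
\begin{align*}
\rho\le2h^2\gamma^{D_u}\|\vR^i_u-\vR_0\|_\infty .
\end{align*}
Since $\vR^i_u=\E[\vR_u\mid\sH_u]$, we have $\E\|\vR^i_u-\vR_0\|_2^2\le n_q\varepsilon u$. Also $\gamma^{D_u}\le e^{-D_u/h}\le(4hn_qu)^{-1}$. Hence $\|\rho\|_{L^2}\le\frac h2\sqrt{\varepsilon/u}$. On the other hand,
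\begin{align*}
\nu/\varepsilon\ge t-u+1\ge t/u\ge\sqrt{t/u},
\end{align*}
so $h\nu/(2\sigma)\ge\frac h2\sqrt{\varepsilon/u}$, as required. The first bound in~\eqref{eq:loss} and Step~1 now prove~\eqref{eq:policy}.

\emph{Step 3}:
Suppose that step $t$ uses the fast update, so that $\delta_e\le\delta_d$. By linearity, $Q^i_t(x)=\E[Q^{\pi_t}_x(\vR_t)\mid\sH_t]$. With $\ell$ the loss from Step~2,
\begin{align*}
Q\bell_t(x)-Q^i_t(x)=\left(Q\bell_t(x)-\E[Q\bell_t(x)|\sH_t]\right)+\E[\ell|\sH_t].
\end{align*}
The two terms are orthogonal, and the first has second moment $e^*_t(x)$. The second has second moment at most $\E\ell^2$. By~\eqref{eq:loss},
\begin{align*}
\E\ell^2\le3\omega^2h^2\varepsilon\,(t-u+\kappa)^{3/2}/\sqrt t=\delta_e\,h^2\pb .
\end{align*}
Together with~\eqref{eq:mindelta}, this proves~\eqref{eq:oracle} in this case.

\emph{Step 4}:
Suppose that step $t$ uses the Bellman update, so that $\delta_d<\delta_e$. By Lemma~\ref{lem:filter}, the $k$ terms of~\eqref{eq:slow} and $\vQ\bell_t$ are independent and identically distributed given $\sH_t$. The mean squared error is therefore
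\begin{align*}
(1+1/k)\,e^*_t(x)\le e^*_t(x)+\delta_d\,h^2\pb ,
\end{align*}
and~\eqref{eq:mindelta} again gives~\eqref{eq:oracle}. Summing~\eqref{eq:oracle} over $x$ and applying Jensen's inequality gives~\eqref{eq:main}.
\end{IEEEproof}

\begin{remark}
Take $\delta_d=1$ and suppose that $\lambda>0$ along the run. By~\eqref{eq:pbar_bound}, the bound~\eqref{eq:main} is smaller than~\eqref{eq:old} by a factor of at least $\sqrt2/\lambda$, at all times and for all parameters. When $\varepsilon\ll\varsigma$, it gains a further factor of order $(\varsigma/\varepsilon)^{1/4}$. Under Assumption~\ref{as:sampling} it stays finite even if $\lambda=0$ at every step.
\end{remark}

\begin{remark}
We have $\delta_t\to0$ even for $\delta_d=\infty$, when no Bellman update is ever made. Summing~\eqref{eq:policy} bounds the cumulative loss over $T$ steps by $4\omega h(2D_T+\kappa)\sqrt{\varepsilon T}$. Thus the policy loss vanishes although the value error does not.
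\end{remark}

\begin{remark}
The perturbations in~\eqref{eq:slow} cannot be dropped. Take one state and $\vR_0=0$. Then $\vQ^*(\vR^i_1)=0$, whereas $Q\bell_1(x)$ has mean of order $\gamma h\sqrt{\varepsilon\log|\mathcal A|}$. So even solving the estimated MDP exactly at every step would not give~\eqref{eq:main}.
\end{remark}

\subsection{Hybrid Policy Evaluation Algorithm}
The tolerance $\delta_d$ trades accuracy against Bellman updates. This cost is paid only during a transient.

\begin{proposition}
\label{prop:count}
Let $\delta_d<\infty$ and $\Lambda=9\omega^4/\delta_d^2$. The number of Bellman updates in the first $T$ steps is at most
\begin{align}
\label{eq:count}
8\Lambda\kappa+3\Lambda^{1/3}(T/\kappa)^{2/3}.
\end{align}
Over an infinite run, their number is $\tilde O\big(\delta_d^{-2}(\kappa+h^2/\kappa^2)\big)$.
\end{proposition}

\begin{IEEEproof}
Let $t_1<t_2<\cdots$ be the update steps, and let $t_0=0$. At the test in step $t_j$ we have $u\ge t_{j-1}$, so~\eqref{eq:trigger} gives
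\begin{align*}
t_j-t_{j-1}+\kappa>(\kappa^2t_j/\Lambda)^{1/3}.
\end{align*}
If $t_j\ge8\Lambda\kappa$, the right side is at least $2\kappa$, so $t_j-t_{j-1}$ is at least half of it. By concavity,
\begin{align*}
t_j^{2/3}-t_{j-1}^{2/3}\ge\tfrac23t_j^{-1/3}(t_j-t_{j-1})\ge\tfrac13(\kappa^2/\Lambda)^{1/3}.
\end{align*}
Summing over these updates, and adding the earlier ones, proves~\eqref{eq:count}.

Because $t-u\le2D_t$, an update at step $t$ requires
\begin{align}
\label{eq:last}
t<\Lambda\kappa\,(1+2D_t/\kappa)^3 .
\end{align}
As $D_t$ is logarithmic in $t$, such steps are bounded by a polynomial in $\Lambda$, $\kappa$, $h$ and $n_q$. If there is an update, let $T^*$ be the last one, so that $D_{T^*}=\tilde O(h)$. Substituting~\eqref{eq:last} into~\eqref{eq:count} bounds the total by $8\Lambda\kappa+3\Lambda(1+2D_{T^*}/\kappa)^2$. Lemma~\ref{lem:sens}(c) completes the proof.
\end{IEEEproof}

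\section{Baseline and Lower Bounds}
\label{sec:lower}
In this section the counts $N_t(x)$ are deterministic. A \emph{rule} is any way to choose an estimate or a policy at step $t$ from $\vR_0$, the earlier samples and independent random draws.

\subsection{Baseline and Variants}
The baseline is the distributed TD recursion of~\cite{riviere}, started from $\check\vR_0=\vR_0$ and $\check\vQ_0=\vQ\bell_0$:
\begin{equation}
\label{eq:td}
\begin{aligned}
\check\vR_{t+1}&=\check\vR_t+\textstyle\sum_jA^{ij}_t(\vr^j_t-\check\vR_t),\\
\check\vQ_{t+1}&=(1-\alpha)\check\vQ_t+\alpha(\check\vR_t+\gamma F\check\vQ_t).
\end{aligned}
\end{equation}
Here $0<\alpha\le1$. The gains $A^{ij}_t$ are deterministic, diagonal and nonnegative, and they vanish on pairs that taxi $j$ does not report. The following correction of~\eqref{eq:old} is proved in Appendix~\ref{app:proofs}.

\begin{proposition}
\label{prop:td}
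If $\lambda>0$ and $\lambda I\preceq\sum_jA^{ij}_t\preceq I$ at every step, then
\begin{align*}
\E\|\check\vQ_t-\vQ\bell_t\|_2\le\omega h\sqrt{n_q}\left(\sqrt{\varsigma+\frac\varepsilon\lambda}+\sqrt{\frac{2\varepsilon h}\alpha}\right).
\end{align*}
\end{proposition}

We also consider two classes of rules. In both, $u\le t$ is a deterministic step that represents the last Bellman update.
\begin{itemize}[leftmargin=*]
\item On a grid, a rule is \emph{$c$-local since $u$} if its estimate at cell $s$ and step $t$ uses a sample from step $t'\ge u$ only when the sampled cell is within $c(t-t')$ moves of $s$. It may use all samples from before step $u$, and it may even be told $\vR_0,\dots,\vR_u$. By induction on $t$, recursion~\eqref{eq:td} is $1$-local since its last exact reset, or since $0$ if there was none. With $c$ sweeps per step it is $c$-local.
\item A rule is \emph{affine since $u$} if, given $\sH_u$ and its own draws, its estimate is an affine function of the remaining samples. Without the background iteration, H-PE is affine since its last Bellman update.
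\end{itemize}

\subsection{Results}
\begin{theorem}
\label{thm:lower}
Write $\vd_t=\vQ^i_t-\vQ\bell_t$ for the error of a rule.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every grid and all $n_T,n_s$, there are counts satisfying Assumption~\ref{as:sampling} such that, for every rule and pair $x$,
\begin{align*}
\sup_{t,\vR_0}\E\,d_t(x)^2&\ge\gamma^2h^2\pb,\\
\sup_{t,\vR_0}\E\|\vd_t\|_2&\ge0.79\,\gamma h\sqrt{n_q\pb}.
\end{align*}
\item Let $h\ge8$, and take the square grid of side $\lfloor h/2\rfloor$. For any counts, $c\ge1$ and $u<t$, there is an $\vR_0$ such that every rule that is $c$-local since $u$ has
\begin{align*}
\E\|\vd_t\|_2\ge\frac h5\sqrt{n_q\,\varepsilon\min\left\{t-u,\ \frac h{4c}\right\}}.
\end{align*}
\item Take one state, two actions and $\vR_0=0$. For $u<t$, every rule that is affine since $u$ has
\begin{align*}
\E\,d_t(x)^2\ge\gamma^2h^2\varepsilon\,(t-u)^{3/2}/(9\sqrt t).
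\end{align*}
\item In the MDP of (c), the policy of every rule has expected loss at least $\frac14\gamma h\sqrt{\varepsilon/t}$ at each step $t\ge1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For (a) and (b) we force one policy to be optimal, and for (c) and (d) we start from a tie. Let $\xi$ be standard normal and $c_0=\E|\xi|=0.7978\ldots$. We use the facts $\E|m+\sigma\xi|\ge c_0\sigma$ for all $m$, and $\E\|\vd\|_2\ge(\sum_x(\E|d(x)|)^2)^{1/2}$.

\emph{Step 1}:
Fix a policy $\pi_0$. Let $R_0(s,a)=0$ if $a=\pi_0(s)$, and $R_0(s,a)=-M$ otherwise. Then $\vQ^*(\vR_0)=\vQ^{\pi_0}(\vR_0)=\vR_0$. Put $W=\|\vR_t-\vR_0\|_\infty$, which does not depend on $M$. By~\eqref{eq:support}, both $\vQ\bell_t$ and $\vQ^{\pi_0}(\vR_t)$ are within $hW$ of $\vR_0$ in every entry. If $M>2hW$, then $\pi_0$ is greedy for $\vQ\bell_t$, and the two vectors coincide. By dominated convergence, their difference tends to zero in $L^2$ as $M\to\infty$, independently of the rule. So in (a) and (b) we may replace $\vQ\bell_t$ by $\vQ^{\pi_0}(\vR_t)$ at an arbitrarily small cost.

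\emph{Step 2}:
For (a), let $\pi_0$ always stay. Sample each pair $n_s$ times at the multiples of $n_T$, and never otherwise. All pairs then share one variance $p_t$. Along the multiples of $n_T$ it follows the iteration $p\mapsto n_T\varepsilon+\varsigma p/(\varsigma+n_sp)$ from $0$, so it increases to the fixed point $\pb$. Each $\vmu^{\pi_0}_x$ has an entry of at least $\gamma h$. Given $\sH_t$, the variable $Q^{\pi_0}_x(\vR_t)$ is thus Gaussian with variance at least $\gamma^2h^2p_t$. Both claims follow.

\emph{Step 3}:
For (b), put $n=\lfloor h/2\rfloor$. Let $\pi_0$ follow a shortest path to a corner and stay there, and let $y$ be the stay pair of that corner. For every $x$,
\begin{align*}
\mu^{\pi_0}_x(y)\ge\gamma^{2n-1}h\ge\gamma^{h-1}h\ge h/e .
\end{align*}
By symmetry, at least half of the cells are at distance at least $n-1\ge h/4$ from the corner. At these cells, the estimate does not depend on the last $n'=\min\{t-u,\lceil h/(4c)\rceil\}$ increments of $R_t(y)$. Conditioning on all other randomness shows that the expected absolute error there is at least $c_0(h/e)\sqrt{\varepsilon n'}$. This holds for at least $n_q/2$ pairs, and $c_0/(e\sqrt2)>1/5$.

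\emph{Step 4}:
In (c) and (d), $Q\bell_t(a)=R_t(a)+\gamma h\max\{R_t(1),R_t(2)\}$. For (c), condition on $\sH_u$, $\vR_u$ and the rule's draws. Write $R_t(1)-R_t(2)=m+\sigma\xi$, with $m=R_u(1)-R_u(2)$ and $\sigma^2=2\varepsilon(t-u)$. The error is an affine function of the remaining Gaussian noises, minus $\frac12\gamma h|m+\sigma\xi|$. The variable $(\xi^2-1)/\sqrt2$ has unit norm and is orthogonal to all such affine functions. Two integrations by parts give
\begin{align*}
\E_\xi\left[|m+\sigma\xi|(\xi^2-1)\right]=c_0\sigma e^{-m^2/(2\sigma^2)} .
\end{align*}
The conditional mean squared error is therefore at least $\frac18c_0^2\gamma^2h^2\sigma^2e^{-m^2/\sigma^2}$. Since $m\sim\sN(0,2\varepsilon u)$,
\begin{align*}
\E e^{-m^2/\sigma^2}=\sqrt{\frac{t-u}{t+u}}\ge\sqrt{\frac{t-u}{2t}} .
\end{align*}
Now (c) follows from $c_0^2/(4\sqrt2)>1/9$.

For (d), the chosen action is independent of $\vw_{t-1}$. Its expected reward is thus at most $\E\max_aR_{t-1}(a)$. Since $\E\max_aR_t(a)=c_0\sqrt{\varepsilon t/2}$, the expected loss is at least
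\begin{align*}
\gamma hc_0\sqrt{\varepsilon/2}\,\left(\sqrt t-\sqrt{t-1}\right)\ge\tfrac14\gamma h\sqrt{\varepsilon/t}.
\end{align*}
\end{IEEEproof}

\begin{remark}
By (a), the leading root mean squared error $h\sqrt{\pb}$ in Theorem~\ref{thm:main} is optimal up to the factor $\gamma$. By (d), the exponent of $t$ in~\eqref{eq:policy} is optimal. By (c), a rule that is affine between scheduled updates has bounded mean squared error only if $t-u=O(t^{1/3})$. It therefore needs $\Omega(T^{2/3})$ updates. H-PE without the background iteration attains this order, because neither~\eqref{eq:count} nor the bound~\eqref{eq:oracle} with $\delta_d$ in place of $\delta_t$ uses that iteration.
\end{remark}

\begin{remark}
Part (b) shows that~\eqref{eq:old} does not hold in general for recursion~\eqref{eq:td}. Let one taxi observe every pair at every step with unit gain, and let $\varsigma=\varepsilon$. The right side of~\eqref{eq:old} is then $2h\sqrt{2n_q\varepsilon}$. For $u=0$ and $t\ge h/4$, part (b) gives an error of at least $\frac1{10}h^{3/2}\sqrt{n_q\varepsilon}$, which is larger once $h>800$. Both quantities scale with $\sqrt\varepsilon$, so the slow-drift condition of~\cite[Remark~2]{riviere} does not exclude the example. The missing term is the motion of $\vQ\bell_t$, which the first step of the proof in~\cite{riviere} holds fixed.
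\end{remark}

\begin{remark}
On grids, Proposition~\ref{prop:td} and part (b) identify the worst-case horizon dependence of TD as $h^{3/2}$, up to $\sqrt{\log h}$. To keep its error at $O(h\sqrt{n_q\varepsilon})$, a sweep-based rule needs either $\Omega(h)$ sweeps per step or a reset every $O(1)$ steps, forever. H-PE avoids this because~\eqref{eq:fast} carries a change of reward along a whole trajectory at once.
\end{remark}

\section{Conclusion}
We have shown that a taxi can track drifting optimal $Q$-values to within any tolerance of the Bayes error. On a grid, this takes linear work per step and finitely many Bellman updates. The resulting bound is smaller than the one stated in~\cite{riviere}, holds under weaker sampling conditions, and is out of reach for TD sweeps at the same cost.

The results have limits. The constants in the trigger are conservative, and we have not tested H-PE on taxi data. Assumption~\ref{as:sampling} excludes sample counts that depend on the private data of other taxis. The decay in time relies on the spreading of the random walk, and we do not claim it for mean-reverting demand. Natural next steps are (i) to analyze the fully coupled fleet and (ii) to decide whether the transient Bellman updates can be avoided with $O(n_q)$ work per step.

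\appendices
\section{Supporting Estimates}
\label{app:proofs}
The Bellman operator need not contract the Euclidean norm. For square integrable random vectors we use instead the norm
\begin{align*}
\|\vd\|_\star=\sup_{x,\,j\ge0}\ \gamma^{j/2}\Big\|\max_{y\in\sB_j(x)}|d(y)|\Big\|_{L^2},
\end{align*}
which dominates every $\|d(x)\|_{L^2}$. The maximum of $|F\vQ-F\vQ'|$ over $\sB_j(x)$ is at most that of $|\vQ-\vQ'|$ over $\sB_{j+1}(x)$. Hence
\begin{align}
\label{eq:contract}
\|\gamma F\vQ-\gamma F\vQ'\|_\star\le\sqrt\gamma\,\|\vQ-\vQ'\|_\star .
\end{align}
If $\vd$ has centered Gaussian entries of variance at most $\nu$, then $\E e^{d(y)^2/(4\nu)}\le\sqrt2$. By Jensen's inequality, the largest square among $n$ entries has mean at most $4\nu\log(2n)$. Therefore
\begin{align}
\label{eq:gaussnorm}
\|\vd\|_\star\le\omega\sqrt\nu/2 .
\end{align}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sens}]
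For (a), write $\vR=\vm+\Sigma^{1/2}\vz$. By~\eqref{eq:support}, $Q^*_x(\vR)$ is an $h\sqrt\nu$-Lipschitz function of $\vz$, so~\eqref{eq:poincare} applies.

For (b), subtract the two Bellman equations. Using~\eqref{eq:contract}, \eqref{eq:gaussnorm} and $(1-\sqrt\gamma)^{-1}\le2h$,
\begin{align}
\label{eq:starlip}
\|\vQ^*(\vR)-\vQ^*(\vR')\|_\star\le\frac{\|\vR-\vR'\|_\star}{1-\sqrt\gamma}\le\omega h\sqrt\nu .
\end{align}

For (c), the general bounds follow from $b_0=1$ and $b_j\le n_q$. On a grid, $b_j\le5(2j^2+2j+1)\le10(j+1)^2$. The inequality $\log y\le y-1$ at $y=(j+1)/h$ gives $\log(2b_j)\le\log(20h^2)+2j/h$. Since $\gamma^j\le e^{-j/h}$, we obtain $\gamma^j\log(2b_j)\le\log(20h^2)+2/e\le\log(42h^2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:filter}]
Suppose that $\vR_u$ has law $\sN(\vR^i_u,\Sigma_u)$ given $\sH_u$, as it does for $u=0$. Conditioning also on the draws of step $u$ leaves this law unchanged, and it fixes the counts by Assumption~\ref{as:sampling}(i). Gaussian conditioning on the samples, followed by the addition of $\vw_u$, gives~\eqref{eq:filter} and~\eqref{eq:variance}. By induction, the stated law holds for $t=u$. It extends to $t>u$ because $\vw_u,\dots,\vw_{t-1}$ are independent of $(\sH_u,\vR_u)$.

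Let $g_N(p)=\varsigma p/(\varsigma+Np)\le p$. Then $p_{t+1}=\varepsilon+g_{N_t}(p_t)$, so $p_t\le\varepsilon t$. The map $g_N$ is increasing and $1$-Lipschitz in $p$, it is nonincreasing in $N$, and $g_N\circ g_{N'}=g_{N+N'}$. Induction on $j$ gives
\begin{align*}
p_{t+j}\le j\varepsilon+g_{N_t+\dots+N_{t+j-1}}(p_t).
\end{align*}
Thus $p_{t+n_T}\le n_T\varepsilon+g_{n_s}(p_t)$. The right side is increasing in $p_t$ and has $\pb$ as a fixed point. Since $p_t\le n_T\varepsilon\le\pb$ for $t<n_T$, we conclude that $p_t\le\pb$ for all $t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:td}]
Fix a pair. Let $l_n\in[\lambda,1]$ be its total gain at step $n$, and let $\sigma_n^2$ be the variance of $\check R_n-R_n$. Then $\sigma_0=0$ and
\begin{align*}
\sigma_{n+1}^2&\le(1-l_n)^2\sigma_n^2+l_n^2\varsigma+\varepsilon\\
&\le(1-l_n)\sigma_n^2+l_n\bar\sigma^2,\qquad\bar\sigma^2=\varsigma+\varepsilon/\lambda .
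\end{align*}
Hence $\sigma_n\le\bar\sigma$. For $n\le t$, the vector $\check\vR_n-\vR_t$ is therefore centered Gaussian, with variances at most $\bar\sigma^2+\varepsilon(t-n)$.

Fix $t$. Put $\Delta_n=\|\check\vQ_n-\vQ\bell_t\|_\star$ and $\beta=\alpha(1-\sqrt\gamma)\ge\alpha/(2h)$. Subtract the identity $\vQ\bell_t=(1-\alpha)\vQ\bell_t+\alpha(\vR_t+\gamma F\vQ\bell_t)$ from~\eqref{eq:td}. By~\eqref{eq:contract} and~\eqref{eq:gaussnorm},
\begin{align*}
\Delta_{n+1}\le(1-\beta)\Delta_n+\beta\omega h\left(\bar\sigma+\sqrt{\varepsilon(t-n)}\right),
\end{align*}
and $\Delta_0\le\omega h\sqrt{\varepsilon t}$ by~\eqref{eq:starlip}. Let $G$ be geometric on $\{1,2,\dots\}$ with mean $1/\beta$. Unrolling the recursion gives
\begin{align*}
\Delta_t\le\omega h\left(\bar\sigma+\E\sqrt{\varepsilon\min\{G,t\}}\right)\le\omega h\left(\bar\sigma+\sqrt{\varepsilon/\beta}\right).
\end{align*}
The claim follows from $\E\|\check\vQ_t-\vQ\bell_t\|_2\le\sqrt{n_q}\,\Delta_t$.
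\end{IEEEproof}

\end{document}
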